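# Error Amplification, Generation Order, and Memory in Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A left-to-right language model with per-word regret $\varepsilon$ is guaranteed to generate faithful text of length $T$ only when $\varepsilon T$ is small. We ask how far the factor $T$ can be reduced by changing which words are predicted from which. The answer depends on the *memory* $m$ of the language, the largest mutual information between a prefix and the rest of the text. Consider all statistics that average functions of $k$ words, at arbitrary distances, evenly over the text. For fixed $k$, and $m$ at most a small power of $T$, the optimal factor is $m^{\lfloor\log_2k\rfloor}$ up to powers of $\log T$. It is attained by next-word prediction on short multiscale excerpts. The lower bound covers every objective that selects positions without reading the words, and every sampler whose only input is the trained predictor. With no assumption on memory, the same method calibrates the entropy rate and randomly placed correlations at every dyadic scale, with a factor of $O(\log T)$ for a fixed vocabulary.

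## 1 Introduction

Language models are trained to predict one word and are then used to write thousands. Braverman et al. (2020) quantified the gap between these tasks. A model with per-word regret $\varepsilon$ can misstate a long-term property of length-$T$ text by about $\sqrt{\varepsilon T}$, and the entropy rates of trained models do drift. In a separate part of their paper, they proposed measuring memory by the mutual information between predictions and the distant past.

We connect these two quantities through the following question: *when training and generation are organized as well as possible, is error amplified by the length of a text or by its memory?*

The choice of training objective matters here. Under left-to-right training, one predictor can have regret at most $1/T$ on two languages with opposite long-range correlations, even when each has one bit of memory. No decoding rule can then serve both. Permutation models, infilling models and masked diffusion models use other objectives. We determine the best worst-case guarantee available to any objective of this kind.

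Call the *amplification factor* the value of $1/\varepsilon$ needed to guarantee a small constant error in generation. Table 1 summarizes the results.

| Properties to be preserved | Languages | Left to right | Best objective |
|---|---|---|---|
| $k$ random words in a random window, at each dyadic scale | all, over a fixed vocabulary | $\Theta(T)$ | $\Theta(\log T)$ |
| All evenly spread statistics of order $k$ | memory $m$, at most a small power of $T$ | $\Theta(T)$ | $m^{\lfloor\log_2k\rfloor}$, up to powers of $\log T$ |
| All Lipschitz statistics | polylogarithmic memory and vocabulary | $\Theta(T)$ | at least $T^{1-\eta}$, for infinitely many $T$ |

*Table 1: Worst-case amplification factors for fixed $k\ge2$ and $\eta>0$. The polylogarithms in the last row depend on $\eta$.*

**Our contributions.** First, we give a generation order that does not depend on the language. It writes a sparse sketch of the whole text, and then completes the two halves independently and recursively. For every language, its entropy rate is calibrated with the length of a short excerpt in place of $T$.

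Second, we prove that for languages of small memory this order preserves the joint law of *every* set of $k$ positions outside a small exceptional set. In particular, it preserves the correlations at every lag up to $T/2$ simultaneously. For pairs and triples of words, the factor $T$ is replaced by $m$, up to logarithms. Each doubling of $k$ costs one more factor of $m$.

Third, we show that the exponent $\lfloor\log_2k\rfloor$ is optimal, even for samplers with unlimited computation. We also show that the guarantee cannot be extended to all Lipschitz statistics.

Regret is always measured on the objective used for training. We do not claim that a particular network reaches the same regret on different objectives, and we report no experiments.

## 2 Related Work

**Calibrating generations.** Braverman et al. (2020) correct a chosen statistic by fitting an exponential tilt. Cao, Valiant and Liang (2025) obtain polynomial-time entropy calibration, assuming an oracle that learns future entropy. Ahmed and Singh (2026) study a lookahead variant. These methods use data to repair a specified statistic. We ask which statistics are already guaranteed by a small training regret. Compounding error is also a classical subject in imitation learning (Ross and Bagnell, 2010).

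**Memory and long-term statistics.** Sharan et al. (2018) show that a window of $m/\varepsilon$ words suffices for average prediction regret $\varepsilon$. They conclude that average loss is insensitive to long-range structure, and they suggest looking for other training metrics. Theirs is the closest earlier use of our assumption. Lin and Tegmark (2017) evaluate sequence models by their two-point dependence at each lag, which corresponds to our case $k=2$.

**Other generation orders.** Training in arbitrary orders (Uria et al., 2014) and generating from coarse to fine (Stern et al., 2019; Harvey et al., 2022) are established ideas. Analyses of masked diffusion, such as Li and Cai (2025), bound the divergence of the whole sequence, to which the regrets of all $T$ words contribute. Sheriff (2026) studies dilated orders under a conditional mixing assumption, and Asadi (2026) studies the sample complexity of multiscale learning. We know of no earlier characterization of the optimal amplification factor.

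**Pinning and secret sharing.** Conditioning on a few random coordinates makes most small sets of coordinates nearly independent. This is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012); see Austin (2020) for related decompositions. Theorem 4.2 applies its proof at each node of a tree. Statistics at a fixed lag involve a vanishing fraction of all sets, so they need a stronger tool. Our new ingredient, Lemma B.1, nests pinning along heavy paths (Sleator and Tarjan, 1983). The lower bounds use recursive secret sharing (Shamir, 1979). Tree processes that hide their root in this way appear in Mossel and Peres (2003) and Koehler and Mossel (2022).

## 3 Preliminaries

A *language* is a distribution $P$ of a text $W\in[M]^T$, where $T=2^h$ and $h\ge1$. For $A\subseteq[T]$, write $W_A$ for the words at positions $A$ and $P_A$ for their law. Logarithms are natural unless marked. For a distribution $Q$ on texts, let
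$$\mathrm{EntRate}(Q)=\frac{H(Q)}T,\qquad \mathrm{CE}(P\|Q)=\frac1T\,\mathbb E_P\log\frac1{Q(W)}.$$

**Memory.** The language has *memory at most $m$* if $I(W_{\le t};W_{>t})\le m$ for every $t$. We take $m\ge1$. By the chain rule,
$$I(W_{\le t};W_{>t})=\sum_{\tau\ge0}I(W_{t+\tau+1};W_{\le t}\mid W_{t+1:t+\tau}).$$
The summands are the quantities $I_\tau$ of Braverman et al., evaluated for an ideal model. A hidden Markov model has memory at most the logarithm of its number of states. We assume neither stationarity nor mixing.

**Objectives and samplers.** A *query* is a pair $(t,S)$ with $S\subseteq[T]\setminus\{t\}$. A *predictor* $q$ maps a query and the words $w_S$ to a distribution on $[M]$. Its regret on the query is
$$\varepsilon(t,S)=\mathbb E_P\,\mathrm{KL}\big(P(W_t\mid W_S)\,\big\|\,q(\cdot\mid t,S,W_S)\big).$$
An *objective* is a distribution on queries, independent of the words. The regret on an objective is the mean of $\varepsilon(t,S)$. Left-to-right training takes $t$ uniform and $S=[t-1]$. A *sampler* is any map from predictors to distributions on texts.

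**Long-term properties.** A distribution $\nu$ on sets of at most $k$ positions is *spread* if each position belongs to $A\sim\nu$ with probability at most $2k/T$. Define
$$\mathrm{Err}_k(P,Q)=\sup_{\nu\text{ spread}}\ \mathbb E_{A\sim\nu}\,\mathrm{TV}(P_A,Q_A).$$
This bounds the error in the mean of every statistic $\mathbb E_{A\sim\nu}\,\phi_A(w_A)$ with $\nu$ spread and $0\le\phi_A\le1$. For example, a uniformly random translate of any $k$-point pattern of diameter at most $T/2$ is spread.

Let $\mathrm{Amp}_k(m,T)$ be the infimum of $1/\varepsilon$ over those $\varepsilon$ for which some objective and sampler give the following guarantee: for every language of memory at most $m$ and every predictor of regret at most $\varepsilon$, the generated law satisfies $\mathrm{Err}_k\le1/5$. The other factors in Table 1 are defined in the same way.

## 4 Generation Order and Calibration

We first describe the order and its guarantees for arbitrary languages. Proofs are in the appendices.

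### 4.1 A multiscale order

Fix an integer $d\ge1$ and a power of two $N\ge2$. The *dyadic intervals* are obtained by repeatedly halving $[T]$. For a position $t$ in a dyadic interval $K$, let $\mathcal S(K,t)$ be the maximal dyadic intervals contained in $K\setminus\{t\}$. There are at most $h$ of them, and they partition $K\setminus\{t\}$.

> **Algorithm 1: $\mathrm{Sketch}(K,r)$**
>
> 1. If $r=0$, return $\emptyset$.
> 2. Draw $R$ uniformly from $\{0,\dots,N-1\}$.
> 3. Return the union of $R$ independent *probes*. A probe has a uniform center $t\in K$ and consists of $t$ together with an independent $\mathrm{Sketch}(K',r-1)$ for each $K'\in\mathcal S(K,t)$.

A sketch of rank $r=1$ is a set of scattered positions. In a sketch of rank 2, each such position is surrounded by rank-1 sketches at all scales.

Consider the tree of dyadic intervals, stopped at leaves of length $\min(N,T)$. A *plan* $\sigma$ assigns an independent set $U_K=\mathrm{Sketch}(K,d)$ to each non-root node $K$. Put $\Pi_J=U_{J_1}\cup U_{J_2}$ if $J$ has children $J_1,J_2$, and $\Pi_J=J$ if $J$ is a leaf. Let $C_J$ be the union of $\Pi_{J'}$ over the strict ancestors $J'$ of $J$, and let $C_J^+=C_J\cup\Pi_J$.

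> **Algorithm 2: Multiscale generation**
>
> 1. Draw a plan $\sigma$. Visit the nodes, parents before children.
> 2. At node $J$, go through $t\in\Pi_J\setminus C_J$ in increasing order.
> 3. Set $S_t=C_J\cup\{s\in\Pi_J:s<t\}$ and draw $w_t\sim q(\cdot\mid t,S_t,w_{S_t})$.

Each word is generated exactly once. Write $Q^\sigma$ for the law of the output under plan $\sigma$, and $Q=\mathbb E_\sigma Q^\sigma$.

The *excerpt* of a position $s$ is the set $C_J^+$, where $J$ is the leaf containing $s$, listed in generation order. For each $t$ in an excerpt, $S_t$ is exactly the set of earlier entries. If $u_r$ is the largest size of a rank-$r$ sketch, then $u_r\le(N-1)(1+hu_{r-1})$, and so $1+hu_r\le(Nh)^r$. Every excerpt therefore has length at most
$$n:=3(Nh)^d.$$

The *multiscale objective* is next-word prediction on excerpts of real text. Draw a plan, a uniform position $s$, and a uniform entry $t$ of the excerpt of $s$, and ask the query $(t,S_t)$. In all upper bounds, $\varepsilon$ is the regret on this objective. Generation uses $T$ calls to the predictor, contexts of at most $n$ words, and at most $n$ parallel rounds.

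### 4.2 Calibration for every language

Let $g(\eta)=2\eta\log M+(1+\eta)\log(1+\eta)-\eta\log\eta$. This function is increasing and concave, with $g(0)=0$.

**Theorem 4.1** (Entropy rate calibration). *For every language,*
$$\mathbb E_\sigma\big|\mathrm{CE}(P\|Q^\sigma)-\mathrm{EntRate}(Q^\sigma)\big|\le n\varepsilon+g\big(\sqrt{n\varepsilon/2}\big).$$
*If the language has memory at most $m$, then also*
$$\mathbb E_\sigma\,\mathrm{CE}(P\|Q^\sigma)-\mathrm{EntRate}(P)\le n\varepsilon+2m/N.$$

Generating independent short blocks would also prevent entropy drift, but it would destroy all long-range dependence. The multiscale order retains this dependence.

**Theorem 4.2** (Correlations at every scale). *Take $d=1$, any language, and any dyadic length. Choose a uniform dyadic interval of that length, and let $A$ consist of $k$ independent uniform positions in it. Then*
$$\mathbb E_A\,\mathrm{KL}(P_A\|Q_A)\le 3kNh\,\varepsilon+\frac{k^3\log M}{N}.$$

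For fixed $k$ and $M$, a large constant $N$ gives an amplification factor of $O(\log T)$. Proposition 5.5 shows that this is optimal.

## 5 Amplification and Memory

Randomly placed words can miss a dependence that occurs only at particular lags. The cost of preserving all such dependencies is determined by memory.

**Theorem 5.1** (Optimal amplification). *Let $k\ge2$, $d=\lfloor\log_2k\rfloor$, $M\ge4$, and $(2m)^{3d^2}\le T=2^h$. There is a constant $C_k$, depending only on $k$, such that*
$$\frac{m^d}{(h+5)\,h^d}\ \le\ \mathrm{Amp}_k(m,T)\ \le\ C_k\,m^d\,h^{d(d+1)}.$$
*The upper bound holds for all $M$, $m$ and $T$.*

The two inequalities follow from Corollary 5.3 and Theorem 5.4.

### 5.1 Preserving all correlations

**Theorem 5.2** (One error budget per position). *Suppose the language has memory at most $m$, and run Algorithm 2 with parameters $d,N$. There is a function $\psi:[T]\to[0,\infty]$ with mean*
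$$\bar\psi\le n\varepsilon+\frac{2m(h+1)^d}{N}$$
*such that every set $A$ of fewer than $2^{d+1}$ positions satisfies*
$$\mathrm{KL}(P_A\|Q_A)\le\sum_{t\in A}\psi(t).$$

The same $\psi$ serves all sets. By Markov's inequality, we can discard a $\sqrt{\bar\psi}$ fraction of the positions so that every such set $A$ of remaining positions has divergence at most $|A|\sqrt{\bar\psi}$.

**Corollary 5.3** (Calibration of all order-$k$ statistics). *Let $k\ge2$, $d=\lfloor\log_2k\rfloor$ and $0<\delta\le1$. Let $N$ be the least power of two with $N\ge4km(h+1)^d/\delta^2$. If the memory is at most $m$ and $\varepsilon\le\delta^2/(2kn)$, then $\mathrm{Err}_k(P,Q)\le\delta$.*

The exponent arises as follows. Whenever a node splits $A$, it is enough to decouple the smaller part from everything outside its half. About $m$ probes exhaust the information that this half shares with the outside. Each probe must in turn decouple the smaller parts at later splits. A set can be halved only $\lfloor\log_2k\rfloor$ times.

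### 5.2 Limits of every objective

Each lower bound exhibits two languages that share an accurate predictor. A sampler receives the same input in both cases.

**Theorem 5.4** (The exponent is necessary). *Under the hypotheses of Theorem 5.1, fix any objective. There are two languages of memory at most $m$, and one predictor with regret at most $(h+5)(h/m)^d$ on both, such that every distribution on texts has $\mathrm{Err}_k\ge1/2$ against one of them.*

Some dependence on length is also necessary.

**Proposition 5.5** (One bit of memory). *For every objective, there are two binary languages of memory at most $\log2$, and one predictor with regret at most $1/h$ on both, for which the following hold.*

1. *Every distribution on texts has $\mathrm{Err}_2\ge1/2$ against one of them.*
2. *For some dyadic length, every distribution has mean total variation error at least $1/4$ against one of them on the random sets of Theorem 4.2, for each $k\ge2$.*

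*For the left-to-right objective, the regret can be made at most $1/T$.*

Finally, call a statistic *Lipschitz* if changing one word changes it by at most $1/T$. For this larger class, no objective is much better than left-to-right training.

**Theorem 5.6** (Lipschitz statistics). *Fix an integer $c\ge2$. For infinitely many $T$, there are two languages with memory and vocabulary size $O(\log^{c+1}T)$, and a Lipschitz statistic whose means under them differ by at least $1/2$, such that one predictor has regret $O(T^{-1+1/c}\log T)$ on every query under both languages.*

## 6 Conclusion

For evenly spread statistics of fixed order $k$, and memory at most a small power of the length, the optimal amplification factor is $m^{\lfloor\log_2k\rfloor}$ up to powers of $\log T$. A language-independent objective and a one-pass sampler attain it.

The exact logarithmic factors remain open, as does the optimal factor when $m$ is a large power of $T$. Our lower bounds do not cover samplers that consult additional data, or objectives with learned latent summaries. Theorem 5.6 shows that guaranteeing all Lipschitz statistics with a polylogarithmic factor requires going beyond the objectives and samplers considered here.

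## Appendix A: Proofs for Section 4

Information quantities are computed under $P$ unless marked, with the sets of positions held fixed. Expectations over random sets are taken afterwards.

Given a plan, let $e(s)$ be the sum of $\varepsilon(t,S_t)$ over the excerpt of $s$. Excerpts have at most $n$ entries, so the definition of the objective gives
$$\mathbb E_\sigma\,\frac1T\sum_se(s)\le n\varepsilon.\tag{1}$$
An excerpt contains the contexts of all its entries. By the chain rule, $e(s)$ therefore equals the KL divergence between the laws of that excerpt under $P$ and $Q^\sigma$.

If the memory is at most $m$, every interval $K=[a,b]$ satisfies
$$I(W_K;W_{K^c})=I(W_K;W_{<a})+I(W_K;W_{>b}\mid W_{<a})\le2m.$$
For $B\subseteq K$ and $C\subseteq[T]$, define
$$\Phi_K(B\mid C)=I(W_B;W_{K^c}\mid W_{C\cap K}).$$
For $B,B'\subseteq K$, the chain rule gives
$$\Phi_K(B\cup B'\mid C)=\Phi_K(B\mid C)+\Phi_K(B'\mid C\cup B),\qquad \Phi_K(B\mid C)\le2m.\tag{2}$$
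For $F\subseteq K^c$, it also gives
$$I(W_B;W_F\mid W_C)\le I(W_B;W_F,W_{C\setminus K}\mid W_{C\cap K})\le\Phi_K(B\mid C).\tag{3}$$

**Lemma A.1** (Error decomposition). *For every language, plan and set $A$,*
$$\mathrm{KL}(P_A\|Q^\sigma_A)\le\sum_{s\in A}e(s)+\sum_{J\text{ internal}}I\big(W_{A\cap J_1};W_{A\cap J_2}\mid W_{C_J^+}\big).$$

*Proof.* Given words on $C_J$, running the algorithm on the subtree of $J$ defines a law $Q_J(\cdot\mid w_{C_J})$ for the words on $A\cap J$. Put
$$D_J=\mathbb E_P\,\mathrm{KL}\big(P(W_{A\cap J}\mid W_{C_J})\,\big\|\,Q_J(\cdot\mid W_{C_J})\big).$$
This vanishes if $J$ misses $A$. Otherwise, adjoin $W_{\Pi_J}$ to both laws, which cannot decrease the divergence, and apply the chain rule. The two subtrees of an internal node run independently given $W_{C_J^+}$. Hence
$$D_J\le\sum_{t\in\Pi_J\setminus C_J}\varepsilon(t,S_t)+I\big(W_{A\cap J_1};W_{A\cap J_2}\mid W_{C_J^+}\big)+D_{J_1}+D_{J_2}.$$
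At a leaf, only the first sum appears. Unroll this inequality from the root. Every word generated at a node that meets $A$ belongs to the excerpt of some $s\in A$, so the regrets total at most $\sum_{s\in A}e(s)$. ∎

*Proof of Theorem 4.1.* Let $H_\sigma=\frac1T\sum_tH_P(W_t\mid W_{S_t})$. The factorization of $Q^\sigma$ gives
$$\mathrm{CE}(P\|Q^\sigma)=H_\sigma+\frac1T\sum_t\varepsilon(t,S_t),\qquad \mathrm{EntRate}(Q^\sigma)=\frac1T\sum_tH_{Q^\sigma}(W_t\mid W_{S_t}).$$
Since $\varepsilon(t,S_t)\le e(t)$, the average regret in the first identity has expectation at most $n\varepsilon$.

We use the continuity of conditional entropy (Winter, 2016, Lemma 2): if $X$ takes $M$ values and two laws of $(X,Y)$ are within total variation $\eta$, then their values of $H(X\mid Y)$ differ by at most $g(\eta)$. By Pinsker's inequality, the two laws of $(W_t,W_{S_t})$ are within $\sqrt{e(t)/2}$. Concavity and (1) yield
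$$\mathbb E_\sigma|\mathrm{EntRate}(Q^\sigma)-H_\sigma|\le g\big(\sqrt{n\varepsilon/2}\big),$$
which proves the first claim.

For the second, apply Lemma A.1 to the exact predictor with $A=[T]$. Its left side is $TH_\sigma-H(P)$. There are fewer than $T/N$ internal nodes, and each contributes at most $2m$ by (2) and (3). Thus $H_\sigma\le\mathrm{EntRate}(P)+2m/N$. ∎

*Proof of Theorem 4.2.* By convexity of KL, it suffices to average Lemma A.1 over $\sigma$ and the points $t_1,\dots,t_k$. Each point is marginally uniform, so the first sum contributes at most $kn\varepsilon=3kNh\varepsilon$.

Let $V_i$ be the words at the points other than $t_i$. Let $E_{J,i}$ be the event that $t_i\in J_1$ and some other point lies in $J_2$. By the chain rule, the term of node $J$ is at most
$$\sum_i\mathbf 1[E_{J,i}]\ I(W_{t_i};V_i\mid W_{C_J^+}).$$
Condition on $E_{J,i}$, the chosen interval, the other points, and $C=C_J\cup U_{J_2}$. The chosen interval contains $J$, so $t_i$ is uniform on $J_1$. Take independent uniform positions $s_1,\dots,s_N\in J_1$. The pair $(U_{J_1},t_i)$ is distributed as $(\{s_1,\dots,s_R\},s_{R+1})$. The expected information is therefore
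$$\frac1N\sum_{j=0}^{N-1}\mathbb E\,I(W_{s_{j+1}};V_i\mid W_C,W_{s_1},\dots,W_{s_j})\le\frac{H(V_i)}N\le\frac{k\log M}N.$$
At most $k-1$ nodes have points in both children. Hence at most $k^2$ of the events $E_{J,i}$ occur, and summing proves the theorem. ∎

## Appendix B: Proofs for Section 5

### B.1 Upper bound

**Lemma B.1** (A sketch decouples all small sets). *Suppose the memory is at most $m$. For every dyadic interval $K$, integer $r\ge0$ and set $C\subseteq[T]$, there is a function $\psi_{K,r,C}:K\to[0,\infty)$, with mean at most $\frac{2m}N\sum_{i=0}^{r-1}h^i$, such that every $B\subseteq K$ with $|B|<2^r$ satisfies*
$$\mathbb E\,\Phi_K\big(B\mid C\cup\mathrm{Sketch}(K,r)\big)\le\sum_{s\in B}\psi_{K,r,C}(s).$$

*Proof.* We use induction on $r$. When $r=0$, the set $B$ is empty and we take $\psi=0$.

Let $r\ge1$ and $C'=C\cup\mathrm{Sketch}(K,r)$. Let $G(t)$ be a probe as in $\mathrm{Sketch}(K,r)$, with center $t$ and independent of $C'$. It is used only in the analysis. Define
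$$a(t)=\mathbb E\,\Phi_K(G(t)\mid C').$$
Take independent probes $G_1,\dots,G_N$ with uniform centers, and represent the sketch as $G_1\cup\dots\cup G_R$. By (2),
$$\frac1{|K|}\sum_{t\in K}a(t)=\frac1N\sum_{j=0}^{N-1}\mathbb E\,\Phi_K(G_{j+1}\mid C\cup G_1\cup\dots\cup G_j)\le\frac{2m}N.\tag{4}$$
Now set
$$\psi_{K,r,C}(s)=a(s)+\sum_{K':\ s\in K'\subsetneq K}\mathbb E\,\psi_{K',r-1,C'}(s),$$
where $K'$ ranges over dyadic intervals. There are at most $h$ possible lengths for $K'$, and the intervals of each length partition $K$. So (4) and the induction hypothesis give the stated bound on the mean.

Fix a nonempty $B\subseteq K$ with $|B|<2^r$. Descend from $K$, always entering a half that contains at least as many points of $B$ as the other. The descent ends at some $t\in B$. The halves that were not entered are the members of $\mathcal S(K,t)$. Each contains at most $|B|/2<2^{r-1}$ points of $B$.

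By (2),
$$\Phi_K(B\mid C')\le\Phi_K(G(t)\mid C')+\Phi_K\big(B\setminus\{t\}\mid C'\cup G(t)\big).$$
Expand the last term by the chain rule over the parts $B\cap K'$, for $K'\in\mathcal S(K,t)$. Both $K^c$ and the earlier parts lie outside $K'$. Applying (3) in $K'$ therefore gives
$$\Phi_K(B\mid C')\le\Phi_K(G(t)\mid C')+\sum_{K'\in\mathcal S(K,t)}\Phi_{K'}\big(B\cap K'\mid C'\cup(G(t)\cap K')\big).$$
The set $G(t)\cap K'$ is a $\mathrm{Sketch}(K',r-1)$ independent of $C'$. Apply the induction hypothesis conditionally on $C'$, and take expectations:
$$\mathbb E\,\Phi_K(B\mid C')\le a(t)+\sum_{K'\in\mathcal S(K,t)}\ \sum_{s\in B\cap K'}\mathbb E\,\psi_{K',r-1,C'}(s)\le\sum_{s\in B}\psi_{K,r,C}(s).\qquad∎$$

*Proof of Theorem 5.2.* For a non-root node $K$, let $K^\uparrow$ be its parent. Define
$$\psi(s)=\mathbb E_\sigma\,e(s)+\sum_{K\ni s,\ K\text{ non-root}}\mathbb E_\sigma\,\psi_{K,d,C_{K^\uparrow}}(s).$$
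By (1) and Lemma B.1,
$$\bar\psi\le n\varepsilon+\frac{2m}N(h+\dots+h^d)\le n\varepsilon+\frac{2m(h+1)^d}N.$$

Let $|A|<2^{d+1}$. At an internal node $J$, choose a child $K$ with $|A\cap K|\le|A|/2<2^d$. By (3), the term of $J$ in Lemma A.1 is at most
$$\Phi_K(A\cap K\mid C_J^+)=\Phi_K(A\cap K\mid C_J\cup U_K).$$
The sketch $U_K$ is independent of $C_J$. Lemma B.1 bounds the expectation of this term by $\sum_{s\in A\cap K}\mathbb E_\sigma\psi_{K,d,C_J}(s)$. Summing over $J$ gives $\mathbb E_\sigma\mathrm{KL}(P_A\|Q_A^\sigma)\le\sum_{s\in A}\psi(s)$. Convexity of KL completes the proof. ∎

*Proof of Corollary 5.3.* The parameters give $k<2^{d+1}$ and $\bar\psi\le\delta^2/k$. For spread $\nu$, Theorem 5.2 gives $\mathbb E_\nu\mathrm{KL}(P_A\|Q_A)\le2k\bar\psi\le2\delta^2$. Apply Pinsker's and Jensen's inequalities. ∎

Taking $\delta=1/5$ proves the upper bound in Theorem 5.1, because then $n=O_k(m^dh^{d(d+1)})$.

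### B.2 Lower bounds

Call two languages $P^0,P^1$ a *linear pair* if they are uniform on two cosets of one linear subspace over a finite field. For each $S$, the laws $P^0_S$ and $P^1_S$ are then either identical or mutually singular. In the second case, call $S$ *revealing*.

To *mark* $P^\theta$ at rate $\beta$, replace each word independently, with probability $\beta$, by a new symbol $\star_\theta$. Marking cannot increase memory, by data processing. The two marked laws of a revealing set $A$ are still mutually singular. Hence, with or without marks, every $Q$ satisfies
$$\mathrm{TV}(P^0_A,Q_A)+\mathrm{TV}(P^1_A,Q_A)\ge1\qquad\text{for revealing }A.\tag{5}$$

Marks identify $\theta$ gradually. A long context almost surely identifies it, while no single word carries much information about it.

**Lemma B.2** (A shared predictor). *Mark a linear pair at rate $\beta$, and let $q$ be the exact predictor for the equal mixture of the marked languages. Under either language,*
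$$\varepsilon(t,S)\le\beta+(1-\beta)^{|S|}\,\mathbf 1[S\cup\{t\}\text{ is revealing and }S\text{ is not}].\tag{6}$$
*If $1\le D\le T$ and $\beta=\min(1,h/D)$, then*
$$\varepsilon(t,S)\le\frac{h+3}D+\mathbf 1[S\cup\{t\}\text{ is revealing and }|S|+1<D].\tag{7}$$

*Proof.* Let $P^\theta$ now denote the marked language, and let $\bar P$ be the mixture. Let $E_S$ be the event that $W_S$ is impossible under $P^{1-\theta}$. A value of $W_S$ that is possible under both languages has the same probability under both. Thus, $P^\theta$-almost surely,
$$\log\frac{P^\theta_S(W_S)}{\bar P_S(W_S)}=(\log2)\,\mathbf 1[E_S].$$
It follows that $\varepsilon(t,S)=(\log2)\,P^\theta(E_{S\cup\{t\}}\setminus E_S)$. This event requires that $S$ is not revealing and contains no mark. It also requires that $t$ is marked or $S\cup\{t\}$ is revealing. This proves (6).

If $\beta=1$, then (7) holds because the regret is at most $\log2\le h/D$. Otherwise, $|S|\ge D-1$ implies $(1-\beta)^{|S|}\le e^{1-h}\le3/D$, and (7) follows from (6). ∎

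*Proof of Proposition 5.5.* Fix $j\in\{1,\dots,h\}$. In each dyadic interval of length $2^j$, draw a fresh uniform bit $z$. Fill the left half with $z$ and the right half with $z+\theta\pmod2$. This defines a linear pair with memory at most $\log2$. A set is revealing exactly when it meets both halves of one such interval.

Use (6) with $\beta=0$. A query $(t,S)$ has positive regret only if the smallest dyadic interval that contains $t$ and meets $S$ has length $2^j$. Each query satisfies this for at most one $j$. So, for any objective, some $j$ gives regret at most $1/h$.

A uniformly chosen pair of corresponding positions in the two halves of an interval is spread and revealing. At least two independent positions in one interval form a revealing set with probability at least $1/2$. Both claims follow from (5).

For left-to-right training, take $j=h$. Only the query at $t=T/2+1$ has positive regret. ∎

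In this last example, the Lipschitz statistic $\frac1T\#\{t\le T/2:w_t\ne w_{t+T/2}\}$ has means $0$ and $1/2$. Together with Pinsker's bound $\mathrm{TV}\le\sqrt{\varepsilon T/2}$ for ordinary sampling, this justifies the left-to-right column of Table 1.

**Tree languages.** The remaining constructions use a complete $b$-ary tree of depth $a$, whose leaves divide $[T]$ into equal consecutive segments. The root has value $\theta\in\{0,1\}$. Each internal node draws an independent uniform seed, and assigns values to its children by a linear function of its own value and that seed. Every word equals the value of its leaf. This defines a linear pair with two further properties.

**(i)** *The memory is at most $a$ times the entropy of one seed.* Indeed, condition on the seeds of the $a$ internal nodes above position $t$. This fixes the value of the leaf containing $t$ and the values of all subtrees branching off its path. These subtrees are conditionally independent, and each lies on one side of $t$. Thus $W_{\le t}$ and $W_{>t}$ are conditionally independent.

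**(ii)** *Fix a set $S$. Suppose that at each node, any $L$ or fewer children that meet $S$ have independent uniform values, whatever the value of the node. If $|S|<(L+1)^a$, then $S$ is not revealing.*

To prove (ii), we show by induction that if fewer than $(L+1)^j$ positions of $S$ lie below a node of height $j$, the law of their words does not depend on its value. For $j=0$ there are no such positions. For $j\ge1$, at most $L$ children contain $(L+1)^{j-1}$ or more of the positions. These children have independent uniform values. Given all the children's values, their subtrees are independent, and by induction the observations below each remaining child have a fixed law. This completes the induction.

*Proof of Theorem 5.4.* Set
$$L=\lfloor m/h\rfloor,\qquad D=(L+1)^d,\qquad b=2^{\lfloor h/d\rfloor}.$$
Then $(m/h)^d\le D\le(2m)^d\le T$, and $b\ge T^{1/d}/2\ge D^3/2$. Also $b\ge4$, $L\le b$, and $b^d$ divides $T$.

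Use a $b$-ary tree of depth $d$ with values in $\mathbb F_2$. At each internal node, fix a perfect matching of its children. Order each pair, and label the pairs by distinct elements $x\in\mathbb F_b$. The seed of the node is a uniform polynomial $p$ of degree less than $L$ over $\mathbb F_b$, with $p=0$ if $L=0$. Let $z_x$ be the first coordinate of $p(x)$ in a fixed basis over $\mathbb F_2$. By interpolation, any $L$ of the bits $z_x$ are independent and uniform. A node of value $v$ gives the two children in pair $x$ the values $z_x$ and $z_x+v$.

*Memory.* By (i), the memory is at most $dL\log b\le Lh\le m$.

*A separating statistic.* Select the root. At each selected internal node, select both members of a uniform matched pair. Below each selected leaf, choose a uniform position. The resulting set $A$ has $2^d\le k$ elements, and its words sum to $\theta$, so it is revealing. Each position belongs to $A$ with probability $2^d/T$, so the law of $A$ is spread. By (5), every $Q$ has $\mathrm{Err}_k\ge1/2$ against one of the two languages, for every choice of matchings and every marking rate.

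*Regret.* Choose the matchings independently and uniformly. Say that a set *collides* if it meets both members of some matched pair. If a set does not collide, then at each node the children it meets belong to distinct pairs, and the hypothesis of (ii) holds. Thus a revealing set of fewer than $D$ positions must collide.

The paths to two fixed positions separate at no more than one node. The two children they enter there are matched with probability $1/(b-1)$. A fixed set of fewer than $D$ positions therefore collides with probability at most
$$\frac{D^2/2}{b-1}\le\frac{D^2}b\le\frac2D.$$

Mark the languages as in (7), which gives a vocabulary of size four. Averaged over the objective and the matchings, the right side of (7) is at most $(h+5)/D$. Fix matchings for which its average over the objective is at most this value. The shared predictor then has regret at most $(h+5)(h/m)^d$ on both languages. ∎

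This also proves the lower bound in Theorem 5.1.

*Proof of Theorem 5.6.* For $a\ge1$, let $b$ be the least power of two with $b\ge(2a)^c$. Put $T=b^a$ and $L=\lfloor b/(2a)\rfloor$. Use a $b$-ary tree of depth $a$ with values in $\mathbb F_{2b}$. A node of value $v$ draws a uniform polynomial of degree at most $L$ with constant term $v$. Its children receive the evaluations at $b$ fixed distinct nonzero points.

By (i), the memory is at most $aL\log(2b)=O(\log^{c+1}T)$. The vocabulary, including marks, has size $2b+2=O(\log^cT)$.

Any $L$ children of a node have independent uniform values. By (ii), every revealing set has at least
$$D=(L+1)^a\ge(b/2a)^a\ge T^{1-1/c}$$
positions. Since $D\le T$, (7) gives a shared predictor with regret at most $(h+3)/D$ on every query.

Polynomials of degree at most $L$ with different constant terms agree at no more than $L$ points. Hence any two texts with different root values differ in at least a fraction $(1-L/b)^a\ge1/2$ of their positions. Marking preserves these differences. Let $f$ be the Hamming distance to the support of the marked language $P^0$, divided by $T$. Then $f$ is Lipschitz, vanishes under $P^0$, and is at least $1/2$ under $P^1$. ∎
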